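# The leading-order error of interior penalty methods for the discretized American put

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the error that a logarithmic barrier causes in the price of a single-asset American put. The model has a smooth time-independent local volatility, a positive interest rate $r$ and no dividends. It is posed on a bounded interval and discretized by a monotone three-point scheme and implicit Euler, with steps $h$ and $\Delta t$. Let $\mu\to0$ be the penalty parameter and $L=\ln(1/\mu)$. If $Lh\to0$ and $L\sqrt{\Delta t}\to\kappa<\infty$, the error of the interior method of Wang and Zhang, divided by $\sqrt{2\mu/L}$, converges to the price of an explicit claim that is cancelled on early exercise. This limit vanishes identically exactly when $\kappa$ reaches an explicit threshold. Moving the barrier from the payoff $(K-S)_+$ to $K-S$ gives an error $O(\mu L+h\sqrt\mu)$. If $h+\Delta t=O(\sqrt\mu)$, that error is asymptotic in the continuation region to $\mu L/(rK)$ times the price of one unit paid on early exercise. The same law holds for the penalty term of Nielsen, Skavhaug and Tveito.

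**Keywords** American option pricing · linear complementarity problem · interior penalty method · central path · large deviations

## 1 Introduction

The value $v$ of an American put with strike $K$, as a function of the asset price $S$ and the time to expiry $\tau$, solves the differential Linear Complementarity Problem (LCP)

$$\min\{v_\tau-\tfrac12a(S)^2v_{SS}-rSv_S+rv,\ v-g\}=0\quad\text{in }(0,\bar S)\times(0,T],\tag{1}$$

with $v=g$ for $\tau=0$ and for $S\in\{0,\bar S\}$. Here $g=q_+$, $q(S)=K-S$, $0<K<\bar S$, $r>0$, and $a(S)=\sigma(S)S$ with $\sigma$ smooth and positive on $[0,\bar S]$.

Let $h=\bar S/M$, $\Delta t=T/N$, $S_i=ih$ and $\tau_k=k\Delta t$. A node $(S_i,\tau_k)$ is *interior* if $0<i<M$ and $k\ge1$, and a *boundary* node otherwise. For a mesh function $F$, put

$$(AF)_i=\alpha_i(F_i-F_{i+1})+\beta_i(F_i-F_{i-1})+rF_i,\qquad (PF)^k=\frac{F^k-F^{k-1}}{\Delta t}+AF^k.\tag{2}$$

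The discrete form of (1) consists of one finite-dimensional LCP per time level.

**Problem 1** Find $V$, equal to $g$ at the boundary nodes, such that at the interior nodes

$$\min\{PV,\ V-g\}=0.\tag{3}$$

We assume throughout that the scheme is monotone and consistent:

**A1.** $\alpha_i>0$ and $\beta_i>0$.

**A2.** $|h^2(\alpha_i+\beta_i)-a(S_i)^2|+|h(\alpha_i-\beta_i)-rS_i|\le C_0h$, with $C_0$ independent of $i$ and $h$.

Upwind differences satisfy both. For constant $\sigma$, the fitted finite volume scheme [10] has coefficients $\frac12\sigma^2i^2\pm\frac12ri+O(1)$, so it is covered whenever they are positive.

The interior method of Wang and Zhang [11] replaces (3) by

$$PV_\mu=\frac{\mu}{V_\mu-g},\qquad V_\mu>g,\tag{4}$$

with the same boundary values. For an LCP with $n$ unknowns and a positive-definite matrix, they bound the Euclidean error by a multiple of $\sqrt{n\mu}$. For the put they observe a rate of about $\mu^{0.59}$. This number calls for an explanation, because the central path of a fixed LCP of this type converges with order exactly $1$ or exactly $1/2$, according to whether strict complementarity holds [8]. We therefore ask what the error in (4) is when the mesh is refined along with $\mu$.

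The answer is that the barrier adds a second option to the put. Let $L=\ln(1/\mu)$ and let $X$ be the asset price process. Let $t^*$ be the time at which the put is optimally exercised, reaches $\bar S$, or expires. Suppose that $\sigma$ is constant and $L(h+\sqrt{\Delta t})\to0$. Then, in the continuation region,

$$V_\mu-V\sim\frac1\sigma\sqrt{\frac{2\mu}{L}}\ \mathbb E\Big[e^{-r\tau}\ln\frac{X_\tau}{K};\ t^*=\tau\Big].\tag{5}$$

This error does not originate at the free boundary. It is created out of the money, within a time $O(1/L)$ of expiry, where $V$ is positive but smaller than $\sqrt\mu$. Theorem 3 proves (5) for local volatility and for any finite limit $\kappa$ of $L\sqrt{\Delta t}$. The payoff of the second option depends on $\kappa$ and disappears at a critical value $\kappa_c$.

The cause suggests a remedy. The constraint $V\ge0$ is redundant, so we may solve instead

$$PU_\mu=\frac{\mu}{U_\mu-q},\qquad U_\mu>q,\tag{6}$$

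again with boundary values $g$. We show that $U_\mu$ is still strictly feasible and that $U_\mu-V=O(\mu L+h\sqrt\mu)$ for every $\Delta t$. If $h+\Delta t=O(\sqrt\mu)$, then in the continuation region

$$U_\mu-V\sim\frac{\mu L}{rK}\ \mathbb E\big[e^{-rt^*};\ t^*<\tau,\ X_{t^*}<\bar S\big].\tag{7}$$

Up to a shift of order $\mu$, (6) is the penalty equation of Nielsen, Skavhaug and Tveito [7], so the choice of $q$ is theirs. Convergence of a method of this kind was proved in [12]. Formula (7) gives its exact order and shows that it is not first order uniformly in the mesh.

The closest earlier work is that of Howison, Reisinger and Witte [6] on the exterior penalty. They prove first-order convergence for the put and derive the leading term by formal matched asymptotics. The expectation in (7) appears in their expansion. For entropy regularization with parameter $\lambda$, upper bounds of order $\lambda\ln(1/\lambda)$ are known; see [3]. We know of no earlier determination of the mesh-independent order of (4) or (6).

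Our tail estimate follows Varadhan's route [9] from the resolvent to short-time asymptotics, and uses the tilting argument of the Gärtner–Ellis theorem [4]. Reading an implicit Euler step as an exponential waiting time is an idea used by Carr [2].

Section 2 collects the basic properties of the discrete problems. Section 3 treats (6), which is then used in Section 4 to treat (4). Section 5 returns to the numerical results of [11].

## 2 The interior methods

The letters $c$ and $C$ denote positive constants that may depend on $r,K,\bar S,T,\sigma,C_0$ and on fixed auxiliary choices, but not on $\mu,h,\Delta t$. We always take $h$ and $\mu$ sufficiently small. For a function $\phi(S)$ with Lipschitz derivative, (2) can be written as

$$(A\phi)_i=-\tfrac12h^2(\alpha_i+\beta_i)\langle\phi''\rangle-h(\alpha_i-\beta_i)\langle\phi'\rangle+r\phi(S_i).\tag{8}$$

The brackets denote central difference quotients, which are averages of $\phi''$ and $\phi'$ over $[S_i-h,S_i+h]$. By A2, both $h^2\alpha_i$ and $h^2\beta_i$ equal $\frac12a(S_i)^2+O(h)$, and

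$$f_i:=(Aq)_i=rK+O(h)\ge rK/2.$$

The *exit nodes* of a set $\Omega$ of interior nodes are the nodes outside $\Omega$ that occur in the stencil of $P$ at a node of $\Omega$. We begin with the maximum principle.

**Lemma 1** *Let $\Omega$ be finite. If $F\le G$ at its exit nodes, and $PF\le PG$ at every node of $\Omega$ where $F>G$, then $F\le G$ in $\Omega$.*

*Proof* At a positive maximum of $F-G$, A1 gives $P(F-G)\ge r(F-G)>0$. ∎

Unless stated otherwise, $\Omega$ consists of all interior nodes. One consequence is that $V\le G$ whenever $G\ge g$ and $PG\ge0$, because $PV=0$ wherever $V>G$. We call this the *minimality* of $V$.

**Lemma 2** *Each of (3), (4) and (6) has a unique solution. Moreover $U_\mu>g$ at the interior nodes, and*

$$V\le U_\mu\le V_\mu\le V+\sqrt{2\mu\tau}.\tag{9}$$

*Proof* Choose weights $m_i>0$ with $m_i\alpha_i=m_{i+1}\beta_{i+1}$. The matrix $\operatorname{diag}(m)(I/\Delta t+A)$ is symmetric and positive definite. At each level, (3) is therefore the optimality condition for a strictly convex quadratic on $\{x\ge g\}$. Equation (4) is the optimality condition for this quadratic minus $\mu\sum m_i\ln(x_i-g_i)$, and likewise for (6). Each of these problems has a unique minimizer.

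Since $PU_\mu>0$, the function $U_\mu$ has no non-positive interior minimum. Hence $U_\mu>\max(q,0)=g$ at the interior nodes, and $V\le U_\mu$ by minimality. Where $U_\mu>V_\mu$ we have $PU_\mu\le PV_\mu$. Where $V_\mu>V+\sqrt{2\mu\tau}$ we have

$$PV_\mu\le\frac{\mu}{\sqrt{2\mu\tau_k}}\le\frac{\sqrt{2\mu\tau_k}-\sqrt{2\mu\tau_{k-1}}}{\Delta t}\le P\big(V+\sqrt{2\mu\tau}\big).$$

Lemma 1 now gives (9). ∎

We continue (3) to all $k\ge1$ when convenient. For any smooth $\phi\ge g$ and a suitable constant $C_\phi$, minimality gives

$$V^k\le V^{k+1},\qquad V\le K(1-S/\bar S),\qquad V\le\phi+C_\phi\tau.\tag{10}$$

Put $w=V-q$ and $\theta^k=(V^k-V^{k-1})/\Delta t$. Then $0\le w\le S$ and $\theta\ge0$. At a given level we write $u_i=(w_{i+1}-w_i)/h$. The next lemma is a discrete form of the classical quadratic growth away from a free boundary.

**Lemma 3** *There are mesh points $K\ge b_0\ge b_1\ge\cdots$, bounded below by a constant $b_->0$, such that $w_i^k=0$ exactly when $S_i\le b_k$, and*

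$$w_i^k\ge c\,(S_i-b_k-h)_+^2.\tag{11}$$

*At the interior nodes,*

$$PV=f\ \text{ if }S_i<b_k,\qquad PV=0\ \text{ if }S_i>b_k.\tag{12}$$

*Proof* The statements for $k=0$ are clear, so let $k\ge1$. From $PV\ge0$, $V\ge0$ and $V_0=K$, induction on $i$ gives $V_i>0$ for $i<M$. Thus $w>0$ at an interior node implies $V>g$, and hence $PV=0$. This equation reads

$$h\alpha_iu_i=h\beta_iu_{i-1}+f_i+\theta_i+rw_i.\tag{13}$$

Let $j$ be the largest index with $w_0=\dots=w_j=0$, and put $b_k=S_j$. Then $u_j>0$, and (13) gives $u_i>0$ for all $i\ge j$ by induction. It also gives $h\beta_i(u_i-u_{i-1})\ge rK/2-Cu_i$ for $i>j$. Since $h^2\beta_i\le C$, we obtain $u_i\ge\min(c,\,u_{i-1}+ch)$. Therefore $u_i\ge c\min(1,S_i-b_k)$, and summation yields (11).

The $b_k$ are non-increasing because $\theta\ge0$. If $S_i<b_k$, then $w$ vanishes on the whole stencil, which completes (12).

For the lower bound, fix a small $\xi>0$, let $h\le\xi^2$, and put $G=2(S-\xi)_+^2/\xi$. For $S\ge2\xi$ we have $w\le S\le G$. For $S<2\xi$, (8) gives $PG\ge-C\xi\ge-rK/2$, while $Pw=-f$ wherever $w>G$. So $w\le G$ by Lemma 1, and $b_k\ge\xi-h\ge\xi/2$. ∎

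The scheme is monotone, stable and consistent, and by (10) it attains the boundary data uniformly. By the Barles–Souganidis theorem [1], $V$ converges uniformly to the viscosity solution $v$ of (1) as $h,\Delta t\to0$.

Define the exercise boundary by $b(\tau)=\max\{S:v(S,\tau)=q(S)\}$. If $\tau_k\to\tau$ and $b_k$ converges, then passing to the limit in Lemma 3 shows that the limit of $b_k$ is $b(\tau)$. Consequently $b$ is continuous and non-increasing, $b(0)=K$, $b\ge b_-$, and $\max_{k\le N}|b_k-b(\tau_k)|\to0$.

Given $(S,\tau)$, let $dX_t=rX_t\,dt+a(X_t)\,dB_t$ with $X_0=S$, where $B$ is a Brownian motion and both coefficients are continued as constants above $\bar S$. Put

$$t^*=\tau\wedge\inf\{t\ge0:\ X_t\le b(\tau-t)\ \text{ or }\ X_t\ge\bar S\}.\tag{14}$$

The discrete counterpart of $(X_t,\tau-t)$ is the Markov chain $Z_t$ on the nodes that makes the jumps $i\to i+1$, $i\to i-1$ and $k\to k-1$ at rates $\alpha_i$, $\beta_i$ and $1/\Delta t$. Its generator is $r-P$. If $Z_0=z$ and $\rho$ is its exit time from $\Omega$, Dynkin's formula gives

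$$F(z)=\mathbb E\Big[e^{-r\rho}F(Z_\rho)+\int_0^\rho e^{-rt}PF(Z_t)\,dt\Big].\tag{15}$$

We use sets of the form $\Omega=\{k>k_*,\ b_k'<S_i<\bar S'\}$. An exit is *left* if $S_i\le b_k'$, *right* if $S_i\ge\bar S'$, and *bottom* otherwise.

**Lemma 4** *Let $h,\Delta t\to0$, $\tau_{k_*}\to\tau_*\ge0$, $\max_k|b_k'-b_k|\to0$ and $\bar S\ge\bar S'\to\bar S$. Let $z\to(S,\tau)\in(0,\bar S)\times(\tau_*,T]$, and put $\bar t=t^*\wedge(\tau-\tau_*)$. The processes can be realized so that, almost surely, $\rho\to\bar t$ and $Z_\rho\to(X_{\bar t},\tau-\bar t)$. Almost surely this limit point lies on only one side of the limiting domain, and the chain eventually exits through that side.*

*Proof* Continue the chain beyond $\bar S$ with constant rates, and to negative $k$. Its jump sizes tend to zero. By A2, its infinitesimal means and covariances converge uniformly to those of $(X_t,\tau-t)$, whose coefficients are Lipschitz. These conditions imply weak convergence [5, Ch. 7, Thm. 4.1]. By Skorokhod's representation we may assume almost sure, locally uniform convergence.

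The curve $t\mapsto b(\tau-t)$ is continuous, non-decreasing and positive, and $X$ is non-degenerate on $(0,\infty)$. Hence $X$ passes strictly below the curve immediately after first touching it. In the same way it passes strictly above $\bar S$. Finally, the law of $X_{\tau-\tau_*}$ has no atoms, so the corners of the domain are avoided almost surely. The exit time, point and side are continuous at every path with these properties. ∎

## 3 Convergence with the barrier on $K-S$

Let $H=U_\mu-V$. Then $H\ge0$ and $PH=\mu/(w+H)-PV$. We first prove a bound that needs no relation between $\mu$, $h$ and $\Delta t$.

**Theorem 1** *Assume A1 and A2. For all sufficiently small $h$ and $\mu$, and every $\Delta t$,*

$$0\le H_i^k\le C\Big[h\sqrt\mu+\mu\ln\Big(2+\frac{(S_i-b_k)_+}{\sqrt\mu}\Big)\Big]\le C'(h\sqrt\mu+\mu L).\tag{16}$$

*Proof* Let $\ell=h+\Gamma\sqrt\mu\le1$, where $\Gamma\ge1$ will be chosen last. Define $\zeta\in C^1(\mathbb R)$ by requiring that $\zeta=0$ on $(-\infty,0]$, that $\zeta'$ be linear on $[0,\ell]$, and that

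$$\zeta'(y)=yQ(y)\ \text{ for }y\ge\ell,\qquad Q(y)=\frac{\mu}{y^2}+\frac{\ell^2\sqrt\mu}{y^3}.$$

Then $0\le\zeta'\le2\sqrt\mu$, $\zeta''\le2/\Gamma$ and $\zeta(y)\le2\ell\sqrt\mu+\mu\ln\max(1,y/\ell)$. It therefore suffices to prove that $H\le G$, where

$$G=C_1\zeta(y)+C_2\ell\sqrt\mu,\qquad y=S_i-b_k+2\ell,\qquad C_2\ge1.$$

Since $b_k\le b_{k-1}$, we have $PG\ge AG$. Consider an interior node where $H>G$, so that $H>\ell\sqrt\mu$.

*Case 1: $S_i\ge b_k$.* If $y\le6\ell$, then $PH\le\sqrt\mu/\ell\le216\,Q(y)$. If $y>6\ell$, then $S_i-b_k-h\ge y/2$, and (11) gives $PH\le C\mu/y^2$. In both cases $PH\le CQ(y)$.

On the other hand, $[y-h,y+h]\subset[y/2,3y/2]\subset[\ell,\infty)$ and $S_i\ge b_-$. Thus (8) gives $A\zeta\ge(c-Cy)Q(y)$. When $y$ is bounded away from zero, $Q(y)\le C\ell\sqrt\mu$. After changing the constants we obtain

$$A\zeta\ge cQ(y)-C\ell\sqrt\mu.$$

Choosing $C_1$ and then $C_2$ large, independently of $\Gamma$, gives $PG\ge PH$.

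*Case 2: $S_i<b_k$.* By (12), $PH\le1/\Gamma-rK/2$. By (8), $PG\ge-CC_1(1/\Gamma+\sqrt\mu)$. So $PG\ge PH$ when $\Gamma$ is large and $\mu$ is small.

Lemma 1 completes the proof. ∎

To find the constant in front of $\mu L$, we need the precise shape of $w$ near the free boundary.

**Lemma 5** *Fix $\tau_*>0$ and let $\Delta t$ be sufficiently small. Consider an interior node with $\tau_k\ge\tau_*$ and $y:=S_i-b_k>0$, and put $\gamma=rK/a(b_k)^2$. With constants depending on $\tau_*$,*

$$\theta_i=O(y),\qquad u_{i-1},\,u_i=2\gamma y+O(y^2+h),\qquad w_i=\gamma y^2+O(y^3+hy).\tag{17}$$

*Proof* We first show that $\theta$ is bounded. At any level $l\ge1$, $\theta^l$ vanishes for $S\le b_l$ and at $\bar S$. If $l\ge2$ and $\theta_i^l>0$, then $(PV)_i^l=0\le(PV)_i^{l-1}$, so $P\theta\le0$ at that node. Let $A_0$ be the restriction of $A$ to the nodes in $(b_-,\bar S)$ with zero boundary values, and let $R=(I+\Delta tA_0)^{-1}$. Lemma 1 gives $\theta^{l+n}\le R^n\theta^l$.

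On these nodes $\alpha_i/\beta_{i+1}=1+O(h)$, so the weights $m_i$ of Lemma 2 can be normalized to lie between $ch$ and $Ch$. In the inner product and norms with these weights, $A_0$ is self-adjoint and

$$(A_0x,x)\ge ch^{-1}\sum_i(x_{i+1}-x_i)^2\ge c\|x\|_\infty^2.$$

Since $\lambda(1+\lambda\Delta t)^{-2n}\le1/\tau_n$ for $\lambda\ge0$, it follows that $\|R^nx\|_\infty^2\le C\|x\|_2^2/\tau_n$. By duality, $\|R^{2n}x\|_\infty\le C\|x\|_1/\tau_n$.

Also $\sum_{l=1}^n\Delta t\|\theta^l\|_1=\|V^n-g\|_1\le C$, so $\|\theta^l\|_1\le C/\tau_n$ for some $l\le n$. As $\|R\|_\infty\le1$, we conclude that $\theta\le C/\tau_n^2$ from level $3n$ onwards. In particular, $\theta$ is bounded for $\tau\ge\tau_*/3$.

Now fix $k$ and let $\phi(S)=C_2(1-e^{-C_1(S-b_k)})$. By (8), the constants can be chosen so that $A\phi\ge1$ for $S>b_k$. On $\Omega=\{b_k<S_i<\bar S,\ k/2<l\le k\}$, the function $G=C_3(\phi+\tau_k-\tau_l)$ satisfies $PG\ge0$. For large $C_3$ it dominates $\theta$ at the exit nodes. Lemma 1 gives $\theta_i^k\le C_3\phi(S_i)=O(y)$.

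At $S_j=b_k$, the inequality $PV\ge0$ reads $h\alpha_ju_j\le f_j$, so $u_j=O(h)$. From (13) we get $u_i\le(1+Ch)u_{i-1}+Ch$, and hence $u_i=O(y)$ and $w_i=O(y^2)$. Substituting these bounds back into (13) yields

$$\frac{u_i-u_{i-1}}h=\frac{rK+O(y)}{h^2\beta_i}=2\gamma+O(y).$$

Two summations give (17). ∎

**Theorem 2** *Assume A1 and A2. Let $\mu\to0$ with $h+\Delta t=O(\sqrt\mu)$, and let the nodes $z$ tend to $(S,\tau)$, where $0<\tau\le T$ and $b(\tau)<S<\bar S$. Then*

$$\frac{rK}{\mu L}\,(U_\mu-V)(z)\ \longrightarrow\ \mathbb E\big[e^{-rt^*};\ t^*<\tau,\ X_{t^*}<\bar S\big].\tag{18}$$

*Proof* The idea is that $H$ and $\frac{\mu}{rK}\ln w$ have almost the same image under $P$. Fix $\tau_*\in(0,\tau)$, let $k_*=\lceil\tau_*/\Delta t\rceil$, and put

$$\Omega=\{k>k_*,\ b_k+L\sqrt\mu<S_i<\bar S\}.$$

In $\Omega$ we have $cy^2\le w\le Cy^2$ and $(h+\Delta t)/y=O(1/L)$. By (17), the value $w'$ of $w$ at any other node of the stencil satisfies $x:=(w-w')/w=O(1/L)$. Since $\ln w-\ln w'=x+\frac12x^2(1+O(1/L))$, we get

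$$(P-r)\ln w=\frac{-f-rw}{w}+\frac{1+O(1/L)}{2w^2}\big(h^2\alpha_iu_i^2+h^2\beta_iu_{i-1}^2+\Delta t\,\theta^2\big).$$

By (17), the last bracket equals $4rKw+O(y^3+hy)$. Moreover $\ln w=O(y/w)$, and $H/w=O(1/L)$ by (16). Therefore, in $\Omega$,

$$P\ln w=\frac{rK+O(y+1/L)}{w},\qquad PH=\frac{\mu\,(1+O(1/L))}{w}.\tag{19}$$

For each $\eta>0$ it follows that eventually $|P\ln w-rK\mu^{-1}PH|\le\eta\mu^{-1}PH+C_\eta$.

Let $J=\mathbb E\int_0^\rho e^{-rt}PH(Z_t)\,dt$. By (15) and (16), $0\le J\le C\mu L$. Applying (15) to $\ln w$ and then letting $\eta\to0$ gives

$$\frac{rKJ}{\mu L}=\frac{\ln w(z)-\mathbb E[e^{-r\rho}\ln w(Z_\rho)]}{L}+o(1).$$

Here $\ln w(z)=O(1)$. At all exit nodes $w\ge c\mu L^2$, so $L^{-1}\ln w(Z_\rho)$ is bounded. At a left exit we also have $w\le C\mu L^2$, so this quantity tends to $-1$. At the other exits it tends to $0$ almost surely, by Lemma 4. Hence

$$\frac{rKJ}{\mu L}\longrightarrow\mathbb E\big[e^{-rt^*};\ t^*<\tau-\tau_*,\ X_{t^*}<\bar S\big].\tag{20}$$

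It remains to bound $H(z)-J=\mathbb E[e^{-r\rho}H(Z_\rho)]\ge0$. We have $H=0$ at right exits, and $H=O(\mu\ln L)$ at left exits by (16).

For bottom exits, choose $C_1$ with $H\le C_1\mu L$. Given $\eta>0$, take a smooth $\phi$ with values in $[0,C_1]$ that equals $C_1$ for $S\le K+\eta/2$ and $0$ for $S\ge K+\eta$. Let $G=\mu L(\phi+C_\phi\tau)$, with $C_\phi$ so large that $PG\ge\mu L$. Where $H>G$ we have $w\ge S-K>\eta/2$, so $PH\le2\mu/\eta\le PG$. Thus $H\le G$, and Lemma 4 gives

$$\limsup\frac{H(z)-J}{\mu L}\le C_\phi\tau_*+C_1\,\mathbb P\big(b(\tau_*)\le X_{\tau-\tau_*}\le K+\eta\big).$$

Let $\tau_*\to0$ and then $\eta\to0$. The right side tends to zero, because $b(0)=K$ and the law of $X_\tau$ has no atoms. Together with (20), this proves (18). ∎

The penalty term of [7] is $\epsilon C/(Y+\epsilon-q)$ with $C$ fixed. We write it with $\mu=\epsilon C$ and $c_0=1/C$.

**Corollary 1** *Let $Y_\mu>q-c_0\mu$ solve $PY_\mu=\mu/(Y_\mu+c_0\mu-q)$ with boundary values $g$. Under the hypotheses of Theorem 1, $|Y_\mu-V|=O(\mu L+h\sqrt\mu)$. Under those of Theorem 2, (18) holds with $Y_\mu$ in place of $U_\mu$.*

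*Proof* The solution exists and is unique as in Lemma 2. Lemma 1 gives $Y_\mu\le U_\mu\le Y_\mu+c_0\mu$. ∎

## 4 Convergence with the barrier on the payoff

We now turn to (4). Throughout this section we assume

**A3.** $\mu\to0$, $Lh\to0$ and $L\sqrt{\Delta t}\to\kappa\in[0,\infty)$.

Put $\varepsilon=\sqrt{2\mu/L}$ and $s_k=L\tau_k$. Note that $s_k-s_{k-1}\to0$. Define

$$d(S)=\int_K^S\frac{dx}{a(x)},\qquad p(\lambda)=\Big(2\int_0^\lambda e^{-\kappa^2t}dt\Big)^{1/2},\qquad \psi(S)=\Big(\sup_{\lambda>0}\frac{p(\lambda)d(S)-\frac12}{\lambda}\Big)^{1/2},\tag{21}$$

with $\psi=0$ on $[0,K]$. Since $p(\lambda)\le\sqrt{2\lambda}$, the supremum is a finite, non-negative, convex function of $d$. Hence $\psi$ is continuous and non-decreasing. For $\kappa=0$ we have $\psi=d_+$. In general, $\psi(S)>0$ exactly when $d(S)>\kappa/\sqrt8$. So $\psi$ vanishes identically if and only if

$$\kappa\ge\kappa_c:=\sqrt8\,d(\bar S).$$

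The next lemma shows that $\psi(S)^2/L$ is the time at which the value of the put passes $\sqrt\mu$.

**Lemma 6** *Fix $\eta>0$. Uniformly over the nodes with $K<S_i\le\bar S-L^{-2}$:*

(i) *$V=o(\varepsilon)$ where $s_k\le\psi(S_i)^2-\eta$;*

(ii) *$\mu/V=o(\varepsilon)$ where $s_k\ge\psi(S_i)^2+\eta$.*

*Proof* For $\lambda>0$, let $\omega=e^{-\lambda L^2\Delta t}$, so that $\omega^l=\mu^{\lambda s_l}$. Put

$$\hat V(\lambda)=(1-\omega)\sum_{l\ge1}\omega^{l-1}V^l,\qquad \Lambda=\frac{1-\omega}{\Delta t}=L^2\big(\tfrac12p(\lambda)^2+o(1)\big).$$

Then $g\le\hat V\le K$. Summing the inequalities $PV\ge0$ with these weights gives $(A+\Lambda)\hat V\ge\Lambda g\ge0$. By (12), $(A+\Lambda)\hat V=0$ for $S_i>K$.

For a constant $\bar p>0$, (8) and $Lh\to0$ give

$$A\mu^{\bar pd}=-L^2\big(\tfrac12\bar p^2+o(1)\big)\mu^{\bar pd}$$

uniformly for $S\ge K/2$. Take $0<p_-<p(\lambda)<p_+$. We apply the maximum principle for $A+\Lambda$ on $S>K$ for an upper bound. For a lower bound we apply it on $S>K-1/L$, noting that $\hat V\ge1/L$ and $\mu^{p_+d}\le C$ at the left end. For $S_i>K$ this yields

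$$\frac cL\big(\mu^{p_+d(S_i)}-\mu^{p_+d(\bar S)}\big)\le\hat V_i(\lambda)\le K\mu^{p_-d(S_i)}.\tag{22}$$

If $S_i\le\bar S-L^{-2}$, the left side is at least $cL^{-2}\mu^{p_+d(S_i)}$. Hence, uniformly over such nodes,

$$\hat V_i(\lambda)=\mu^{p(\lambda)d(S_i)+o(1)}.\tag{23}$$

Now let such nodes satisfy $S_i\to S$ and $s_k\to s\in(0,\infty)$, and write $d=d(S)$. We claim that

$$V_i^k=\mu^{I(s)+o(1)},\qquad I(s)=\sup_{\lambda>0}\{p(\lambda)d-\lambda s\}.\tag{24}$$

Monotonicity in time gives $\hat V\ge\omega^{k-1}V^k$, which proves the upper bound on $V_i^k$. If $d=0$, the lower bound follows from $\hat V\le V^k+K\omega^k$.

Suppose $d>0$, and let $0<\delta<s/3$. The derivative $p'$ decreases from $\infty$ to $0$, so we can choose $\lambda$ with $p'(\lambda)d=s-2\delta$. For small $\xi>0$, the terms of $\hat V_i(\lambda)$ with $s_{l-1}>s-\delta$, and those with $s_{l-1}<s-3\delta$, sum respectively to at most

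$$C\mu^{\xi(s-\delta)}\hat V_i(\lambda-\xi)\qquad\text{and}\qquad C\mu^{-\xi(s-3\delta)}\hat V_i(\lambda+\xi).$$

By (23), both bounds equal $\mu^{p(\lambda)d+\xi\delta+O(\xi^2)+o(1)}$. For a fixed small $\xi$ this is $o(\hat V_i(\lambda))$. The remaining terms eventually have $l\le k$, and they sum to at most $\mu^{\lambda(s-3\delta)}V_i^k$. Thus $V_i^k\ge\mu^{I(s-3\delta)+o(1)}$. The function $I$ is finite and convex on $(0,\infty)$, hence continuous, and (24) follows.

By (21), $I(s)>\frac12$ for $0<s<\psi(S)^2$. Also $I(s)<\frac12$ for $s>\psi(S)^2$, because the supremum in (24) is attained when $d>0$ and is zero when $d=0$.

If (i) or (ii) failed, we could pass to a subsequence of offending nodes with $S_i\to S$. By monotonicity in time we could change $k$ so that $s_k\to\psi(S)^2-\eta/2$ in case (i), or $s_k\to\psi(S)^2+\eta/2$ in case (ii). As $\varepsilon=\mu^{1/2+o(1)}$, this would contradict (24). ∎

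Let $E=V_\mu-V$, so that $PE=\mu/(V-g+E)-PV$. This error is negligible at both ends of the continuation region.

**Lemma 7** *Uniformly, $E=o(\varepsilon)$ where $S_i\le b_k-1/L$ and where $S_i\ge\bar S-L^{-2}$.*

*Proof* Fix $k$. On $\Omega=\{0<S_i<b_k,\ 1\le l\le k\}$ we have $PE=\mu/E-f$. Let

$$G=\frac{4\mu}{rK}+\sqrt{2\mu T}\,L^2\,(S-b_k+1/L)_+^2.$$

By (9), $E\le G$ at the exit nodes. Where $E>G$, we have $PE\le-rK/4\le-CL^2\sqrt\mu\le PG$. So $E\le G$, which gives the first assertion.

Next put $y=\bar S-S$. At interior nodes, the central second difference quotient of $\sqrt y$ is at most $-\frac14y^{-3/2}$, and the first has modulus at most $y^{-1/2}$. So for some constant $y_0\in(0,1)$,

$$A\sqrt y\ge cy^{-3/2}-Cy^{-1/2}\ge1/y\qquad(0<y\le y_0).\tag{25}$$

Let $G=C_1\sqrt{\mu y}$ with $C_1\ge1$ and $C_1^2y_0\ge2T$. Where $E>G$, (9) forces $y\le y_0$, and then $PE\le\mu/G\le PG$. Hence $E\le C_1\sqrt{\mu y}$, which gives the second assertion. ∎

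To remove the contribution of the free boundary, we subtract $U_\mu$. Let $D=V_\mu-U_\mu=E-H\ge0$. Theorem 1 and A3 give $H=o(\varepsilon)$ uniformly. Equations (4) and (6) give

$$PD\le0\ \text{ for }S_i\le K,\qquad PD\le\mu/V\ \text{ for }S_i>K.\tag{26}$$

Let $k_0$ be the first level with $s_{k_0}\ge\psi(\bar S)^2+1$. Then $\tau_{k_0}\to0$. The following lemma identifies the error accumulated by this time.

**Lemma 8** *Uniformly for $k\le k_0$, we have $E\le\varepsilon(\psi+o(1))$. If $S_i\to S<\bar S$, then $E_i^{k_0}/\varepsilon\to\psi(S)$.*

*Proof* Given $\eta>0$, choose a smooth $\phi$ with $\psi+\eta\le\phi\le\psi+2\eta$. Let $G=\varepsilon(\phi+C_\phi\tau)$, with $C_\phi$ so large that $PG\ge\varepsilon$.

Consider a node where $D>G$. By (9), $\varepsilon\sqrt{s_k}\ge D>\varepsilon(\psi+\eta)$, so $s_k\ge\psi^2+\eta^2$. By Lemma 7, $S_i<\bar S-L^{-2}$. Therefore (26) and Lemma 6(ii) give $PD\le o(\varepsilon)\le PG$. Hence $D\le G$, and the first assertion follows.

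For the lower bound we may assume $\psi(S)>0$. Take $0<m<\psi(S)$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $S$ and is supported in a compact subinterval of $(K,\bar S)$ on which $\psi>m$. Put

$$F(s)=\sqrt{\min(s,m^2)+\eta^2}-\eta,\qquad G=\varepsilon\big(\chi F(s_k)-C_\chi\tau_k\big),$$

where $C_\chi\ge m\max|A\chi|$. Then $PG\le\varepsilon\,(F(s_k)-F(s_{k-1}))/\Delta t$.

At a node where $G>E$ we have $\chi>0$, so $PE=\mu/(V+E)>0$. If $s_{k-1}\ge m^2$, then $PG\le0$. Otherwise Lemma 6(i) applies, and eventually

$$V+E\le\varepsilon\big(F(s_k)+o(1)\big)\le\varepsilon\sqrt{s_{k-1}+\eta^2}.$$

By concavity of $F$ and the identity $\varepsilon^2L=2\mu$,

$$PG\le\frac{\varepsilon L}{2\sqrt{s_{k-1}+\eta^2}}=\frac{\mu}{\varepsilon\sqrt{s_{k-1}+\eta^2}}\le PE.$$

Thus $G\le E$, and $\liminf E_i^{k_0}/\varepsilon\ge m-\eta$. Let $\eta\to0$ and $m\to\psi(S)$. ∎

We can now prove the main result.

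**Theorem 3** *Assume A1–A3, and let the nodes $z$ tend to $(S,\tau)\in(0,\bar S)\times(0,T]$. Then*

$$\sqrt{\frac{L}{2\mu}}\,(V_\mu-V)(z)\ \longrightarrow\ W_\kappa(S,\tau):=\mathbb E\big[e^{-r\tau}\psi(X_\tau);\ t^*=\tau\big].\tag{27}$$

*Moreover, with the maximum taken over all nodes with $k\le N$,*

$$\sqrt{\frac{L}{2\mu}}\ \max(V_\mu-V)\ \longrightarrow\ \psi(\bar S).\tag{28}$$

*Proof* Let $\Omega=\{k>k_0,\ b_k-1/L<S_i<\bar S-L^{-2}\}$. By (26) and Lemma 6(ii), $PD\le o(\varepsilon)$ in $\Omega$. Applying (15) to $D$ and using Lemmas 7 and 8, we obtain, uniformly over starting nodes with $k>k_0$,

$$\frac{E(z)}{\varepsilon}\le\mathbb E\big[e^{-r\rho}\psi(Z_\rho);\ \text{bottom exit}\big]+o(1).$$

Here $\psi$ is evaluated at the price component of $Z_\rho$. By Lemma 4 with $\tau_*=0$, the right side tends to $W_\kappa(S,\tau)$. It is also at most $\psi(\bar S)+o(1)$. Together with both assertions of Lemma 8, this proves (28).

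For the lower bound in (27), take $\Omega=\{k>k_0,\ b_k<S_i<\bar S\}$. There $PE>0$ by (12). Since $E\ge0$, (15) gives

$$E(z)\ge\mathbb E\big[e^{-r\rho}E(Z_\rho);\ \text{bottom exit}\big].$$

On $\{t^*=\tau\}$ we have $X_\tau<\bar S$ almost surely. Lemmas 4 and 8 and Fatou's lemma give $\liminf E(z)/\varepsilon\ge W_\kappa(S,\tau)$. ∎

A non-degenerate diffusion stays near any prescribed continuous path with positive probability. So for $\kappa<\kappa_c$, the limit $W_\kappa$ is positive throughout the continuation region $b(\tau)<S<\bar S$. The limit in (18) is positive for the same reason. For constant $\sigma$ and $\kappa=0$ we have $\psi(S)=\sigma^{-1}(\ln(S/K))_+$, and (27) becomes (5).

For $\kappa\ge\kappa_c$, Theorem 3 says only that the error is $o(\varepsilon)$. Our last theorem gives the exponent of the part of the error that is due to placing the barrier on the payoff.

**Theorem 4** *Assume A1–A3 with $\kappa\ge\kappa_c$, and put $\nu=\kappa_c/(2\kappa)$. Then $\max(V_\mu-U_\mu)=\mu^{1-\nu+o(1)}$. Consequently*

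$$\mu^{1-\nu+o(1)}\le\max(V_\mu-V)\le\mu^{1-\nu+o(1)}+Ch\sqrt\mu.$$

*Proof* The proof of (22) also applies to $\lambda=\infty$. In that case $\omega=0$, $\hat V=V^1$ and $p(\infty)=\sqrt2/\kappa$, so that $p(\infty)d(\bar S)=\nu\le\frac12$.

Let $\nu'>\nu$ and $y=\bar S-S$. The left inequality in (22) gives $V\ge V^1\ge c\mu^{\nu'}y$ at the interior nodes with $S>K$. So $PD\le C\mu^{1-\nu'}/y$ by (26). By (25), $A(\sqrt y+C_1)\ge1/y$ at all interior nodes when $C_1$ is large. Lemma 1 then gives $D\le C\mu^{1-\nu'}$.

Now let $0<\nu'<\nu$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on some interval and is supported in a compact subinterval of $(K,\bar S)$ on which $p(\infty)d>\nu'$. On this support, (9) and (22) eventually give $V_\mu^1\le\mu^{\nu'}$, while $U_\mu-q\ge c$. Hence

$$(PD)^1\ge\mu^{1-\nu'}-C\mu\ge\tfrac12\mu^{1-\nu'}.$$

Lemma 1 on the first level gives $D^1\ge\frac14\Delta t\,\mu^{1-\nu'}\chi$. Since $\Delta t\sim\kappa^2/L^2=\mu^{o(1)}$, the first assertion follows. The second follows from Theorem 1. ∎

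## 5 Comparison with published numerical results

Test 3 of [11] uses $\sigma=0.4$, $r=0.03$, $K=50$, $\bar S=100$, $T=1$ and $M=N=100$. The parameter $\mu$ is halved thirteen times from $10^{-4}$, and each halving divides the error by a factor between $1.50$ and $1.53$.

For these data $\kappa_c=\sqrt8\,\ln2/0.4\approx4.9$. With $\Delta t=0.01$, the threshold corresponds to $\mu\approx e^{-49}$, whereas all the tested values have $L\sqrt{\Delta t}<2$. By (21), $W_\kappa$ decreases as $\kappa$ increases. Halving $\mu$ therefore divides $\sqrt\mu$ by $\sqrt2$ and slightly reduces both $L^{-1/2}$ and $W_\kappa$. Theorem 3 thus suggests a long run of ratios a little above $\sqrt2$, as was observed.

This comparison is qualitative. The theorem concerns refining meshes, [11] does not specify the time-stepping rule or the row scaling (which rescales $\mu$), and we report no new computations.

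## 6 Conclusions

For the single-asset put under monotone implicit discretization, we have identified the leading error of two interior penalty methods as the price of a claim. With the barrier on the payoff, and under A3 with $\kappa<\kappa_c$, the error has order $\sqrt{\mu/\ln(1/\mu)}$ and is carried by the paths that are never exercised. With the barrier on $K-S$, and $h+\Delta t=O(\sqrt\mu)$, it has order $\mu\ln(1/\mu)$ and is carried by the paths that are exercised early. On fine meshes, dropping the redundant constraint $V\ge0$ from the barrier therefore squares the penalty error, up to logarithmic factors, and keeps the solution strictly feasible.
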